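\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\mathfrak{t}}

\title{On the Critical Radius of Temporal Difference Learning\\ With Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for Neural Temporal Difference (TD) Learning compare it with the best network in a ball $B(\theta_0,\omega)$ around the initial point. We determine how large this ball can be. For networks of width $m$ and any fixed depth, projected Neural TD matches the best network in the ball up to a squared error of $\tilde O(\omega^4/m)$. We prove that this is tight, up to a factor $m^{o(1)}$, for every smooth nonlinear activation. The critical radius is therefore $m^{1/4}$. Beyond it, the ball can contain the exact value function while TD never does better than predicting zero. We also prove, at every depth, the conjecture of Tian, Paschalidis and Olshevsky that unprojected Neural TD converges when it starts within $O(\sqrt m)$ of an exact solution. The admissible distance is $\kappa\sqrt m$ up to logarithmic factors, where $\kappa$ is the least singular value of the Jacobian at the solution. This dependence is optimal, and without it the conjecture is false.
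\end{abstract}

\section{Introduction}

Temporal difference (TD) learning \cite{sutton} estimates the value of a policy by correcting each prediction with the one that follows it. It converges with linear function approximation and can diverge with nonlinear approximation \cite{tvr}. For this reason, most analyses of TD with a neural network, or Neural TD, keep the weights in a ball $B(\theta_0,\omega)$ around their initial value.

The first results \cite{cai,xugu,cayci} compared Neural TD with the linearization of the network at $\theta_0$, or assumed that the value function is representable by random features. Tian, Paschalidis and Olshevsky \cite{tpo} compared it with the best \emph{network} in the ball, at any depth and with no representability assumption. Their radius is a constant, as it is in the later work \cite{ke}. They argue that the interesting case is a ball in which the network is nonlinear enough to approximate well and linear enough for TD to converge. They also conjecture that the projection is unnecessary whenever $\theta_0$ is within $O(\sqrt m)$ of an exact representation of the value function, where $m$ is the width, and they prove a version of this for one hidden layer. Other results without projection concern one hidden layer \cite{cayci}, expected updates under scaling or conditioning assumptions \cite{agazzi,bb}, or mean-field limits \cite{zhang,settai}.

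This leaves two questions. How large can the ball be before TD stops competing with the best network in it? And is the conjecture true? We answer both for every fixed depth.

For the first question, the worst-case squared error of projected Neural TD, when the ball contains an exact solution, is $\omega^4/m$ up to a factor $m^{o(1)}$ for $m^\eta\le\omega\le m^{1/4}$. It is bounded below by a constant for $m^{1/4+\eta}\le\omega\le m^{1/2-\eta}$. Here $\eta>0$ is arbitrary. The lower bound is the hardest result of the paper. It holds for tanh, sigmoid, softplus, GELU and every other smooth nonlinear activation. It concerns the sampled algorithm from its Gaussian initialization, on a problem chosen before the initialization, and it holds for all time.

For the second question, unprojected Neural TD on a single trajectory converges to the true value function from distance $\kappa\sqrt m$, up to a logarithm of $\kappa$. Here $\kappa$ is the least singular value of the Jacobian at the exact solution. A two-state example shows that this distance cannot be increased by more than logarithmic factors.

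The closest results on large radii come from supervised learning. For one hidden layer, width $\omega^4$ is known to suffice for gradient descent \cite{tt}, and $m^{1/4}$ is the distance at which the quadratic term of the network becomes visible \cite{bailee}. For $K$ hidden layers, the Hessian bound of \cite{lzb} leads to radius $m^{1/(6K+4)}$ in \cite{ttm}; see \cite{banerjee} for larger balls under a different initialization. Linearization bounds are shown to be tight in \cite{boix} by means of a one-parameter quadratic model. None of these results says whether training an actual network fails once its linearization does.

Our upper bounds build on the gradient splitting view of TD \cite{ollivier,liuolsh,tpo}. For the lower bound we construct a thin convex set around $\theta_0$. It reaches almost to distance $\sqrt m$, the network is nearly linear on it, and projected TD cannot leave it.

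\section{Preliminaries}

\subsection{Markov Decision Processes}

We fix a policy in a finite Markov Decision Process (MDP). This gives a set $S\subset\R^d$ of $n$ states, a transition matrix $P$, rewards $|r(s)|\le r_{\max}$ and a discount factor $\gamma\in(0,1)$. The value function solves $V^*=r+\gamma PV^*$, so $|V^*(s)|\le r_{\max}/(1-\gamma)$.

\subsection{Markov Chain Noise Model}

\begin{assumption}\label{as:mix}
$P$ is irreducible and aperiodic, with stationary distribution $\mu$.
\end{assumption}

We measure mixing by $\tau=1+\sum_{t\ge0}\max_s\|P^t_{s,:}-\mu\|_{\rm TV}<\infty$. The observed transitions $o_t=(s_t,s_t')$ are either independent with $s_t\sim\mu$, or taken from one trajectory with $s_{t+1}=s_t'$. All results hold in both models.

\subsection{$D$-norm and Dirichlet Norm}

Let $\langle f,g\rangle_D=\sum_s\mu(s)f(s)g(s)$, $\|f\|_{\rm Dir}^2=\frac12\sum_{s,s'}\mu(s)P(s'|s)(f(s')-f(s))^2$ and $A=I-\gamma P$. As in \cite{ollivier,liuolsh,tpo}, errors are measured by
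\[
\N(f)=(1-\gamma)\|f\|_D^2+\gamma\|f\|_{\rm Dir}^2=\langle f,Af\rangle_D .
\]
Since $\|Pf\|_D\le\|f\|_D$, we have
\begin{equation}\label{eq:A}
\|Af\|_D^2=2\N(f)-\|f\|_D^2+\gamma^2\|Pf\|_D^2\le2\N(f).
\end{equation}

\subsection{Neural Network Based Approximation}

The network has $K$ hidden layers of width $m$:
\[
z^{(1)}=W^{(1)}s,\qquad \phi^{(k)}=\sigma(z^{(k)}),\qquad z^{(k+1)}=\frac{W^{(k+1)}\phi^{(k)}}{\sqrt m},\qquad V(s,\theta)=\frac{b^T\phi^{(K)}}{\sqrt m}.
\]
This is the normalization of \cite{lzb} and of Appendix B of \cite{tpo}. (Section 2.4 of \cite{tpo} displays one more factor $m^{-1/2}$ on the output, which amounts to rescaling values and step-sizes.) The vector $\theta$ stacks $W^{(1)},\dots,W^{(K)}$, and $b$ is fixed. The entries of $\theta_0$ are independent $N(0,1)$, and are independent of the MDP and the samples. We write $\|\cdot\|$ for Euclidean and operator norms.

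Let $V(\theta)\in\R^n$ be the vector of outputs and $J(\theta)$ its Jacobian, viewed as a map into $(\R^n,\|\cdot\|_D)$. Let $\kappa(\theta)$ be the least of its $\min(n,\dim\theta)$ singular values. The upper bounds use the following assumption.

\begin{assumption}\label{as:net}
$\sigma$ and $\sigma'$ are Lipschitz, and $\sigma(0),\sigma'(0)$ are not both zero. Moreover $|b_i|\le1$, $\|s\|\le1$ for all $s\in S$, and $d\le m$.
\end{assumption}

For the lower bounds, we call $\sigma$ \emph{smooth and nonlinear} if it is $C^\infty$, each derivative of positive order is bounded, and $\sigma$ is not affine. We call $b$ \emph{balanced} if $b\in\{\pm1\}^m$ and $|\sum_ib_i|\le\sqrt m\log m$. Random signs are balanced with probability $1-o(1)$.

\subsection{Neural TD}

The update direction and its stationary mean are
\[
g(\theta,o)=\big(r(s)+\gamma V(s',\theta)-V(s,\theta)\big)\nabla V(s,\theta),\qquad \bar g(\theta)=-J(\theta)^*A\,(V(\theta)-V^*),
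\]
where $J^*$ is the adjoint of $J$. Unprojected Neural TD is $\theta_{t+1}=\theta_t+\alpha_tg(\theta_t,o_t)$, with deterministic step-sizes $\alpha_t$. Projected Neural TD follows each step by the Euclidean projection onto $B(\theta_0,\omega)$.

\section{Our Main Results}

The constants $c,C>0$ depend only on $K$, $\sigma$ and the step-size exponent $\nu$ below. In the lower bounds they may also depend on the fixed numbers $\gamma$, $\eta$ and $Q$. The notation $o(1)$ refers to $m\to\infty$.

\begin{theorem}[With projection]\label{thm:proj}\leavevmode
\begin{enumerate}
\item[(a)] Suppose Assumptions \ref{as:mix} and \ref{as:net} hold, $1\le\omega\le\sqrt m$ and $\delta\in(0,1/2)$. The following holds with probability at least $1-\delta-Ce^{-cm}$ over $\theta_0$. If some $\hat\theta\in B(\theta_0,\omega)$ has $\max_s|V(s,\hat\theta)-V^*(s)|\le\epsilon$, then projected Neural TD with $\alpha_t=T^{-1/2}$ satisfies
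\[
\frac1T\sum_{t=0}^{T-1}\E\,\N(V(\theta_t)-V^*)\le4\epsilon^2+\frac{C\omega^4\log(m/\delta)}m+\frac{C\tau\omega G^2}{\sqrt T},\qquad G=\omega+\epsilon+\frac{r_{\max}}{1-\gamma}.
\]
\item[(b)] Suppose $\sigma$ is smooth and nonlinear and $b$ is balanced. For every $\eta\in(0,1/4)$ there is an integer $n$ with the following property. Whenever $m^\eta\le\omega\le m^{1/2-\eta}$, there are a number $\bar\alpha>0$ and an MDP with $n$ states on the unit circle and $r_{\max}\le1$ such that, for any step-sizes with $\alpha_t\le\bar\alpha$ and $\sum_t\alpha_t^2\le1$, with probability $1-o(1)$:
\begin{itemize}
\item some $\theta_*\in B(\theta_0,\omega)$ has $V(\theta_*)=V^*$;
\item every iterate of projected Neural TD satisfies
\[
\N(V(\theta_t)-V^*)\ge(1-o(1))\,\N(V^*)\ge c\min\Big\{1,\frac{\omega^4}{m^{1+\eta}}\Big\}.
\]
\end{itemize}
\end{enumerate}
\end{theorem}

Part (b) covers infinite runs with decreasing step-sizes. It also covers the runs of part (a) for all large $T$. So a guarantee against the best network in the ball holds for $\omega=o((m/\log m)^{1/4})$ and fails at $\omega=m^{1/4+\eta}$.

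The theorem also bears on the intermediate regime proposed in \cite{tpo}. By Lemma \ref{lem:jac}, the squared distance between the network and its linearization on $B(\theta_0,\omega)$ is $\tilde O(\omega^4/m)$. Part (b) says that, in the worst case, TD loses an amount of this same order. Thus a guarantee that holds for all MDPs cannot certify the gain from nonlinearity.

\begin{theorem}[Without projection]\label{thm:free}
Run unprojected Neural TD with $\alpha_t=\alpha(t+1)^{-\nu}$, where $\nu\in(3/4,1]$.
\begin{enumerate}
\item[(a)] Suppose Assumptions \ref{as:mix} and \ref{as:net} hold. For $\kappa\in(0,1]$ and $\delta\in(0,1/2)$, put
\[
\bar\kappa=\kappa\sqrt{1-\gamma},\qquad R=\frac{c\,\bar\kappa\sqrt m}{\sqrt{\log(e/(\bar\kappa\delta))}},\qquad G=1+R+\frac{r_{\max}}{1-\gamma},
\]
and let $\alpha\le c\,\delta\min(1,R)/(\tau G)$. The following holds with probability at least $1-\delta-Ce^{-cm}$ over $\theta_0$. If some $\theta_*\in B(\theta_0,R)$ has $V(\theta_*)=V^*$ and $\kappa(\theta_*)\ge\kappa$, then with probability at least $1-\delta$ over the samples, $\theta_t$ converges to a point $\theta_\infty$ with $V(\theta_\infty)=V^*$.
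\item[(b)] Suppose $\sigma$ satisfies Assumption \ref{as:net}, equals the identity near $0$ and is not affine. Let $b$ be balanced and $m^{-1/4}\le\kappa\le c/\sqrt{\log m}$. There is a two-state MDP with $r_{\max}\le1$ such that, for all small enough $\alpha$, with probability $1-o(1)$:
\begin{itemize}
\item some $\theta_*\in B(\theta_0,C\kappa\sqrt m\log m)$ has $V(\theta_*)=V^*$ and $\kappa(\theta_*)\ge\kappa$;
\item $\N(V(\theta_t)-V^*)\ge\N(V^*)\ge c$ for all $t$.
\end{itemize}
\item[(c)] Suppose $\sigma$ is smooth and nonlinear and $b$ is balanced. Fix $\eta\in(0,1/4)$ and $Q\ge1$. There is an MDP with at most $C$ states and $r_{\max}\le1$ such that, for all small enough $\alpha$, with probability $1-o(1)$:
\begin{itemize}
\item some $\theta_*\in B(\theta_0,m^{1/4+\eta})$ has $V(\theta_*)=V^*$;
\item $\N(V(\theta_t)-V^*)\ge c$ as long as $\sum_{j<t}\alpha_j\le m^Q$.
\end{itemize}
\end{enumerate}
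\end{theorem}

Part (a) is the conjecture of \cite{tpo}. For fixed $\kappa$, $\gamma$ and $\delta$, the radius is a constant multiple of $\sqrt m$, so every neuron may move a constant distance.

The one-layer result of \cite[Theorem B.1]{tpo} also has a conditioning constant. It assumes independent samples, and its radius is proportional to $\sqrt m\,\min_x\|J(\theta_*)x\|_D^2/\|x\|^2$. This minimum is $\kappa(\theta_*)^2$ when $\dim\theta\le n$, and is zero otherwise. Besides allowing any depth and Markov samples, part (a) therefore replaces $\kappa^2$ by $\kappa$ and covers overparameterized networks.

Part (b) shows that the first power of $\kappa$ is optimal under the hypotheses of part (a). With $\kappa=m^{-1/4}$, it shows that the conjecture without a conditioning constant is false at distance $\tilde O(m^{1/4})$. Part (c) rules out convergence in polynomial time from nearly the same distance for all the usual smooth activations.

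\section{Distinguishing Features of Our Analysis}

\paragraph{Splitting toward the nearest solution.} Gradient splitting controls the inner product of the TD direction with the direction to a solution $\hat\theta$, up to a nonlinearity error proportional to $\|\theta-\hat\theta\|$. If $\hat\theta$ is fixed and there are many solutions, this error does not vanish as TD converges. We let $\hat\theta$ be the nearest solution at each moment. The same choice is used for stochastic gradient descent in \cite{aiming}. It suits TD because it needs no loss function that decreases along the path.

\paragraph{Why $m^{1/4}$.} A budget $\omega$ can be spread over all neurons, moving each by $\omega/\sqrt m$. It can also be concentrated on about $\omega^2$ neurons and change them completely. The second option adds an almost arbitrary function of size $\omega^2/\sqrt m$ to the output. We choose a value function of this size that oscillates across a few nearby states. It is cheap for a concentrated move and too expensive for a spread one.

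\paragraph{An invariant convex set.} The difficulty is to prove that TD never makes the concentrated move. The ball contains an exact solution, so no estimate that holds on the whole ball can show this. We instead construct a convex set $\cK$ on which the relevant Hessians are small, and which contains the relevant gradients even after they are multiplied by almost $\sqrt m$. Gradient steps then use up very little of $\cK$, and projections only pull toward its center. The set is built from the elementary differentials of Butcher \cite{butcher}. We bound them with a calculus in the style of tensor programs \cite{yang,golikov} and the neural tangent hierarchy \cite{huangyau}.

\section{Conclusions}

At every fixed depth, projected Neural TD competes with the best network in a ball up to radius $m^{1/4}$, and its worst-case error up to that radius is of order $\omega^4/m$. Without projection, it converges from distance about $\kappa\sqrt m$ of an exact solution, and this is optimal up to logarithms.

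Some questions remain. For analytic activations, our lower bound without projection covers every polynomial time but not infinite time. We have not optimized the dependence on depth, and the step-size thresholds in the lower bounds are not explicit.

\begin{thebibliography}{99}\small
\bibitem{agazzi} A. Agazzi and J. Lu. Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. arXiv:1905.10917.
\bibitem{bailee} Y. Bai and J. D. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. ICLR, 2020.
\bibitem{banerjee} A. Banerjee, P. Cisneros-Velarde, L. Zhu and M. Belkin. Restricted strong convexity of deep learning models with smooth activations. ICLR, 2023.
\bibitem{bmp} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{boix} E. Boix-Adser\`a and E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141.
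\bibitem{borkar} V. S. Borkar. \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press, 2008.
\bibitem{bb} D. Brandfonbrener and J. Bruna. Geometric insights into the convergence of nonlinear TD learning. ICLR, 2020.
\bibitem{brezis} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{butcher} J. C. Butcher. Coefficients for the study of Runge--Kutta integration processes. J. Austral. Math. Soc., 1963.
\bibitem{cai} Q. Cai, Z. Yang, J. D. Lee and Z. Wang. Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027.
\bibitem{cayci} S. Cayci, S. Satpathi, N. He and R. Srikant. Sample complexity and overparameterization bounds for temporal difference learning with neural network approximation. arXiv:2103.01391.
\bibitem{golikov} E. Golikov and G. Yang. Non-Gaussian tensor programs. NeurIPS, 2022.
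\bibitem{huangyau} J. Huang and H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. ICML, 2020.
\bibitem{ke} Z. Ke, Z. Wen and J. Zhang. An improved finite-time analysis of temporal difference learning with deep neural networks. ICML, 2024.
\bibitem{leshno} M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.
\bibitem{aiming} C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis and Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. NeurIPS, 2023.
\bibitem{lzb} C. Liu, L. Zhu and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.
\bibitem{liuolsh} R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. ICML, 2021.
\bibitem{ollivier} Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
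\bibitem{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.
\bibitem{settai} H. Settai, T. Kozuno and S. Ito. On the convergence of semi-gradient TD: a mean field perspective. arXiv:2610.20014.
\bibitem{sutton} R. S. Sutton. Learning to predict by the methods of temporal differences. Machine Learning, 1988.
\bibitem{tt} H. Taheri and C. Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. JMLR, 2024.
\bibitem{ttm} H. Taheri, C. Thrampoulidis and A. Mazumdar. Sharper guarantees for learning neural network classifiers with gradient methods. arXiv:2410.10024.
\bibitem{tpo} H. Tian, I. Ch. Paschalidis and A. Olshevsky. On the performance of temporal difference learning with neural networks. ICLR, 2023. arXiv:2312.05397.
\bibitem{tvr} J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. IEEE Trans. Automatic Control, 1997.
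\bibitem{xugu} P. Xu and Q. Gu. A finite-time analysis of Q-learning with neural network function approximation. ICML, 2020.
\bibitem{yang} G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.
\bibitem{zhang} Y. Zhang, Q. Cai, Z. Yang, Y. Chen and Z. Wang. Can temporal-difference and Q-learning learn representation? A mean-field theory. NeurIPS, 2020.
\end{thebibliography}

\appendix

\section{Proofs of the Upper Bounds}

\subsection{Useful Lemmas}

The first lemma controls the Jacobian on balls of any radius up to $\sqrt m$.

\begin{lemma}\label{lem:jac}
Let $\rho\in(0,1]$ and $\delta\in(0,1/2)$. With probability at least $1-\delta-Ce^{-cm}$, each $\nabla V(s,\cdot)$ is bounded by $C$ and $C$-Lipschitz on $B(\theta_0,\sqrt m)$, and
\[
\zeta^2:=\sum_s\mu(s)\sup_{\theta,\theta'\in B(\theta_0,\rho\sqrt m)}\|\nabla V(s,\theta)-\nabla V(s,\theta')\|^2\le C\rho^2\log\frac e{\rho\delta}.
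\]
\end{lemma}

\begin{proof}
Define the backward pass by $p^{(K)}=b$, $q^{(k)}=\sigma'(z^{(k)})\odot p^{(k)}$ and $p^{(k-1)}=W^{(k)T}q^{(k)}/\sqrt m$. The blocks of $\nabla V(s,\theta)$ are $q^{(1)}s^T/\sqrt m$ and $q^{(k)}\phi^{(k-1)T}/m$ for $k\ge2$.

The event $\mathcal E=\{\max_k\|W_0^{(k)}\|\le3\sqrt m\}$ has probability at least $1-Ce^{-cm}$. On $\mathcal E$, induction over the layers shows that, on $B(\theta_0,\sqrt m)$, the vectors $z^{(k)},\phi^{(k)},p^{(k)},q^{(k)}$ have norm at most $C\sqrt m$, and $z^{(k)},\phi^{(k)}$ are $C$-Lipschitz in $\theta$.

For $M\ge1$, let $p_{>M}$ retain only the entries of $p$ with absolute value above $M$. Write $[\cdot]$ for the difference between the values at $\theta$ and $\theta'$. Since $\sigma'$ is bounded and Lipschitz,
\[
\|[q^{(k)}]\|\le C\big(\|[p^{(k)}]\|+M\|[z^{(k)}]\|+\|p^{(k)}_{>M}(\theta')\|\big),\qquad
\|[p^{(k-1)}]\|\le C\big(\|[q^{(k)}]\|+\|\theta-\theta'\|\big).
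\]
Hence
\begin{equation}\label{eq:trunc}
\|\nabla V(s,\theta)-\nabla V(s,\theta')\|\le\frac C{\sqrt m}\Big(M\|\theta-\theta'\|+\sum_{k<K}\|p^{(k)}_{>M}(s,\theta')\|\Big).
\end{equation}
Taking $M=C\sqrt m$ proves the Lipschitz claim.

Next we show that, at $\theta_0$ and for fixed $s$, $i$ and $k<K$,
\begin{equation}\label{eq:tail}
\Pr(\mathcal E,\ |p_i^{(k)}|>x)\le Ce^{-cx^2}.
\end{equation}
It suffices to treat $x\le C\sqrt m$. Put $W=W^{(k+1)}$, $q=q^{(k+1)}$ and $\hat\phi=\phi^{(k)}/\|\phi^{(k)}\|$, with $\hat\phi=0$ if $\phi^{(k)}=0$. Condition on $W\hat\phi$ and on all other layers. This determines $q$ and leaves $W(I-\hat\phi\hat\phi^T)$ Gaussian. So $p_i^{(k)}$ equals $\hat\phi_i\langle W\hat\phi,q\rangle/\sqrt m$ plus a centered Gaussian of variance at most $\|q\|^2/m$. On $\mathcal E$, this variance is at most $C$ and the first term is at most $C\sqrt m|\hat\phi_i|$.

Given the earlier layers, the entries of $\phi^{(k)}$ are independent copies of $\sigma(\varsigma Z)$, where $Z\sim N(0,1)$ and $\varsigma\le C$ on $\mathcal E$. The sub-Gaussian norm of $\sigma(\varsigma Z)$ is at most $C$ times its $L^2$ norm. Indeed, both are of order $1$ if $\sigma(0)\ne0$, and both are of order $\varsigma$ if $\sigma(0)=0\ne\sigma'(0)$. Bernstein's inequality for $\|\phi^{(k)}\|^2$ then gives $\Pr(\sqrt m|\hat\phi_i|>x)\le2e^{-cx^2}+e^{-cm}$. This proves \eqref{eq:tail}.

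By \eqref{eq:tail}, the variable $\mathbf 1_{\mathcal E}\,m^{-1}\sum_s\mu(s)\sum_{k<K}\|p^{(k)}_{>M}(s,\theta_0)\|^2$ has mean at most $Ce^{-cM^2}$. For $M^2=C\log(e/(\rho\delta))$, it is at most $\rho^2$ with probability at least $1-\delta$. Now apply \eqref{eq:trunc} with $\theta'=\theta_0$ and use the triangle inequality.
\end{proof}

The next lemma is gradient splitting with an error term.

\begin{lemma}\label{lem:split}
Let $\theta,\hat\theta\in B(\theta_0,\rho\sqrt m)$ and $e=V(\theta)-V^*$. Then $\|J(\theta)-J(\hat\theta)\|\le\zeta$ and
\[
\langle\bar g(\theta),\theta-\hat\theta\rangle\le-\N(e)+\sqrt{2\N(e)}\,\big(\zeta\|\theta-\hat\theta\|+\|V(\hat\theta)-V^*\|_D\big).
\]
\end{lemma}

\begin{proof}
The first claim follows from the definition of $\zeta$. Integrating it along the segment gives $J(\theta)(\theta-\hat\theta)=e+e'$, with $\|e'\|_D\le\zeta\|\theta-\hat\theta\|+\|V(\hat\theta)-V^*\|_D$. The inner product equals $-\langle e+e',Ae\rangle_D$, and we conclude by \eqref{eq:A}.
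\end{proof}

We handle the noise $w_t=g(\theta_t,o_t)-\bar g(\theta_t)$ by the Poisson equation \cite{bmp}. Suppose that each $g(\cdot,o)$ is bounded by $G\ge1$ and $G$-Lipschitz. Let $\Pi$ be the transition operator of $(o_t)$, and put $\hat g=\sum_{j\ge0}(\Pi^jg-\bar g)$. Then $\hat g$ is bounded by $C\tau G$ and $C\tau G$-Lipschitz, and
\begin{equation}\label{eq:poisson}
w_t=\big[\hat g(\theta_t,o_{t+1})-\Pi\hat g(\theta_t,o_t)\big]+\big[\hat g(\theta_t,o_t)-\hat g(\theta_t,o_{t+1})\big].
\end{equation}
The first bracket is a martingale difference.

\begin{lemma}\label{lem:path}
Under these bounds, run unprojected TD with the step-sizes of Theorem \ref{thm:free} and $\alpha G\le1$. Put $u_t=\sum_{j<t}\alpha_j$. There is a piecewise linear path $\vartheta(u)$ such that $Z_t=\vartheta(u_t)-\theta_t\to0$ almost surely and $\xi=\dot\vartheta-\bar g(\vartheta)$ satisfies
\[
\E\Big[\sup_t\|Z_t\|+\int_0^\infty\|\xi(u)\|\,du\Big]\le C\tau G\alpha .
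\]
\end{lemma}

\begin{proof}
Let $Z_t=\sum_{j\ge t}\alpha_jw_j$. The martingale part from \eqref{eq:poisson} converges almost surely and has $L^2$ norm at most $C\tau G(\sum_{j\ge t}\alpha_j^2)^{1/2}$. By summation by parts, the other part is at most $C\tau G(\alpha_t+G\sum_{j\ge t}\alpha_j^2)$. So $Z_t\to0$ and $\E\|Z_t\|\le C\tau G\alpha(t+1)^{1/2-\nu}$. Doob's inequality gives $\E\sup_t\|Z_t\|\le C\tau G\alpha$.

Let $\vartheta$ interpolate the points $\theta_t+Z_t$ at the times $u_t$. On $(u_t,u_{t+1})$ we have $\dot\vartheta=\bar g(\theta_t)$, so $\|\xi\|\le G(\|Z_t\|+\alpha_tG)$. Therefore $\E\int\|\xi\|\le C\tau G^2\alpha^2\sum_t(t+1)^{1/2-2\nu}$, and the sum converges because $\nu>3/4$.
\end{proof}

When the bounds on $g$ hold only on a ball, we extend $g$ by composing it with the projection onto that ball. We then check that the path and the iterates stay in the ball, so the extension has no effect.

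\subsection{Proof of Theorem \ref{thm:proj}(a)}

Apply Lemma \ref{lem:jac} with $\rho=\omega/\sqrt m$. On the ball, $|V(s,\theta)|\le|V^*(s)|+\epsilon+C\omega$. So $g$ is bounded by $CG$ and $CG$-Lipschitz there. Lemma \ref{lem:split} and Young's inequality give
\[
2\langle\bar g(\theta_t),\theta_t-\hat\theta\rangle\le-\N(V(\theta_t)-V^*)+4\epsilon^2+16\omega^2\zeta^2 .
\]
The projection is nonexpansive, so with $\alpha=T^{-1/2}$,
\[
\|\theta_{t+1}-\hat\theta\|^2\le\|\theta_t-\hat\theta\|^2+2\alpha\langle\bar g(\theta_t)+w_t,\theta_t-\hat\theta\rangle+C\alpha^2G^2 .
\]
The function $\langle\hat g(\theta,o),\theta-\hat\theta\rangle$ is bounded by $C\tau G\omega$ and $C\tau G\omega$-Lipschitz. By \eqref{eq:poisson} and telescoping,
\[
\sum_{t<T}\E\langle w_t,\theta_t-\hat\theta\rangle\le C\tau G\omega(1+T\alpha G).
\]
Sum the recursion, divide by $\alpha T$, and use $\omega^2\zeta^2\le C\omega^4\log(m/\delta)/m$. \qed

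\subsection{Proof of Theorem \ref{thm:free}(a)}

Apply Lemma \ref{lem:jac} on $B(\theta_0,5R)$, and put $a=\bar\kappa/2$. If the constant in $R$ is small enough, then $5R\le\sqrt m$ and $\sqrt2\zeta\le a/4$. Let $X(\theta)$ be the distance from $\theta$ to the closed set $\{V=V^*\}$, and let $e=V(\theta)-V^*$. We claim that
\begin{equation}\label{eq:eb}
X(\theta)\le\frac{2\|e\|_D}\kappa\le\frac{\sqrt{\N(e)}}a\qquad\text{for }\theta\in B(\theta_*,2R).
\end{equation}
If $\dim\theta\le n$, this follows from $\|e\|_D\ge(\kappa-\zeta)\|\theta-\theta_*\|$. Otherwise $J$ is onto throughout $B(\theta_*,4R)$, and its pseudoinverse satisfies $\|J^\dagger\|\le2/\kappa$. We may assume $2\|e\|_D/\kappa<2R$, since $X(\theta)\le2R$. The solution of $\dot y=-J(y)^\dagger e$, $y(0)=\theta$, then stays in $B(\theta_*,4R)$ up to time $1$. It has length at most $2\|e\|_D/\kappa$ and ends at a solution. This proves \eqref{eq:eb}.

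On $B(\theta_*,2R)$, $g$ is bounded by $CG$ and $CG$-Lipschitz. By Lemma \ref{lem:path} and Markov's inequality, $\sup_t\|Z_t\|+\int\|\xi\|\le R/5$ with probability at least $1-\delta$. Assume this event, and write $\N_u=\N(V(\vartheta(u))-V^*)$.

While $\vartheta\in B(\theta_*,2R)$, a nearest solution lies in $B(\theta_*,4R)$. Apply Lemma \ref{lem:split} with $\hat\theta$ equal to this solution and use \eqref{eq:eb}. Then apply it with $\hat\theta=\theta_*$. For almost every $u$, we obtain
\[
\frac d{du}X(\vartheta)\le-\frac{3a}4\sqrt{\N_u}+\|\xi\|,\qquad
\frac d{du}\|\vartheta-\theta_*\|\le\frac a4\sqrt{\N_u}+\|\xi\| .
\]
Where one of the two distances vanishes, $\N_u=0$ and its derivative is zero almost everywhere, so the inequalities hold there too.

The first inequality gives $\frac{3a}4\int\sqrt{\N_u}\,du\le\frac65R$. The second then gives $\|\vartheta-\theta_*\|\le\frac65R+\frac25R$. So neither the path nor the iterates ever leave $B(\theta_*,2R)$.

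Finally, $\|\dot\vartheta\|\le C\sqrt{\N_u}+\|\xi\|$ is integrable. Hence $\vartheta$ converges, and $\theta_t$ has the same limit. The limit has zero error because $\sqrt{\N_u}$ is integrable. \qed

\section{Proofs of the Lower Bounds for Smooth Activations}

Throughout this appendix, $\sigma$ is smooth and nonlinear and $b$ is balanced. In particular, $\sigma$ is not a polynomial. We write $X\prec Y$ if $\Pr(|X|\le m^\varepsilon Y)\to1$ for every fixed $\varepsilon>0$. Only finitely many such statements are used, and we work on their intersection with $\varepsilon$ small enough.

\subsection{The MDP}

Let $s(x)=(\cos x,\sin x)$. The states are $s(jh)$ for $0\le j<n$, where $n\ge2$ is fixed and $h$ is a small negative power of $m$. The next state is always uniform on $S$. For an amplitude $a\le1$, the rewards are
\[
r(s(jh))=a\,2^{-n}(-1)^{n-1-j}\binom{n-1}j .
\]
They have mean zero, so $V^*=r=AV^*$ and $\N(V^*)=c\,a^2$. Here $A$ is symmetric. As in \cite{ollivier}, $\bar g=-\nabla L$ with $L(\theta)=\frac12\N(V(\theta)-V^*)$.

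For $0\le l<n$, let $f_l(\theta)$ be $h^{-l}$ times the $l$th forward difference of $j\mapsto V(s(jh),\theta)$ at $0$. It is the average of $\partial_x^lV(s(x),\theta)$ under a probability measure on $[0,lh]$. Newton's formula reads $V(s(jh),\theta)=\sum_l\binom jlh^lf_l(\theta)$. Therefore
\begin{equation}\label{eq:newton}
V(\theta)=Bf(\theta),\qquad c\beta\|y\|\le\|By\|\le C\|y\|\ \text{ for all }y\in\R^n,\qquad \beta:=h^{n-1}.
\end{equation}
Also $\langle V(\theta),AV^*\rangle_D=a\beta f_{n-1}(\theta)/(n2^n)$. Expanding the square gives
\begin{equation}\label{eq:floor}
\N(V(\theta)-V^*)\ge\big(1-C\beta|f_{n-1}(\theta)|/a\big)\,\N(V^*).
\end{equation}

\subsection{Useful Lemmas}

A \emph{network vector} is an $\R^m$-valued function of $\theta$ and of finitely many parameters $x\in[0,1]$. Each is attached to a layer. We start from $b$ at layer $K$ and the two columns of $W^{(1)}$ at layer $1$. We then apply finitely many of the following operations, by a recipe that does not depend on $m$.
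\begin{enumerate}
\item[(O1)] Apply a smooth function $\psi(v_1,\dots,v_j;x)$ coordinatewise to vectors of one layer. All derivatives of $\psi$ must be polynomially bounded, and $j=0$ is allowed.
\item[(O2)] For $k\ge2$, multiply by $W^{(k)}/\sqrt m$ to pass from layer $k-1$ to $k$, or by its transpose to pass back.
\item[(O3)] Replace $v$ by $\langle v\rangle\mathbf 1$, at any layer, where $\langle v\rangle=m^{-1}\sum_iv_i$.
\end{enumerate}
A \emph{network field} is a vector field $U(\theta)$ on parameter space of the following form. Its first block has columns $v/\sqrt m$, with $v$ a network vector of layer $1$. Its $k$th block is a finite sum of matrices $vv'^T/m$, with $v,v'$ network vectors of layers $k,k-1$.

Let $v,w$ be network vectors of the same layer and $U$ a network field. Induction on the recipe for $v$ gives three facts.
\begin{enumerate}
\item[(F1)] $\partial_xv$ and $\sqrt m\,\nabla v[U]$ are network vectors.
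\item[(F2)] $(\nabla v)^Tw/\sqrt m$ is a network field.
\item[(F3)] $\|\nabla v\|$ is bounded by a fixed polynomial in the numbers $\|W^{(k)}\|/\sqrt m$ and the sup-norms of the vectors that precede $v$ in its recipe.
\end{enumerate}
For (O1) and (O3), these follow from the chain rule. For $v=Wv_1/\sqrt m$, they follow from
\[
\nabla v[U]=\frac{U^{(k)}v_1+W\nabla v_1[U]}{\sqrt m},\qquad \frac{v'v''^T}m\,v_1=\langle v''\odot v_1\rangle v',
\]
and the transposed case is the same.

By (F1) and the product rule, $\sqrt m\,\nabla U[U']$ is a network field for network fields $U,U'$. Now $\nabla^jv[U_1,\dots,U_j]$ is the derivative of $\nabla^{j-1}v[U_1,\dots,U_{j-1}]$ along $U_j$, minus the terms in which that derivative falls on some $U_i$. Induction on $j$ therefore gives
\begin{equation}\label{eq:closure}
m^{j/2}\nabla^jv[U_1,\dots,U_j]\text{ is a network vector},\qquad m^{j/2}\nabla^jU[U_1,\dots,U_j]\text{ is a network field}.
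\end{equation}
The vectors $\partial_x^lz^{(k)}$ and $\partial_x^l\phi^{(k)}$ at input $s(x)$ are network vectors. By (F2) with $w=b$, each $\nabla f_l$ is an average over $x$ of a network field.

\begin{lemma}\label{lem:deloc}
Every network vector satisfies $\sup_x\|v(\theta_0;x)\|_\infty\prec1$. Also $\|f(\theta_0)\|\prec1$.
\end{lemma}

\begin{proof}
We show by induction on the recipe that every fixed moment of $\|v\|_\infty$ is at most $m^{o(1)}$, uniformly in $x$. This is clear for the starting vectors and for (O1) and (O3).

For (O2), the induction hypothesis gives $\E\|v\|^2\le m^{1+o(1)}$. Permuting the neurons of a layer, in a way that preserves $b$, preserves the law of $\theta_0$ and permutes the entries of $v$. So each $v_i$ has the same law as at least $m/3$ of the entries, and $|\E v_i|\le m^{o(1)}$. The Gaussian inequality $\|X-\E X\|_{L^r}\le C_r\|\nabla X\|_{L^r}$ \cite{pisier} and (F3) then give $\|v_i\|_{L^r}\le m^{o(1)}$ for every $r$. The maximum over $i$ costs a factor $m^{1/r}$, and $r$ is arbitrary. This completes the induction.

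The supremum over $x$ is bounded by the integrals of finitely many mixed $x$-derivatives, which are network vectors too. This proves the first claim.

The entries of $\partial_x^l\phi^{(K)}$ have a common mean, so $|\E f_l(\theta_0)|\le m^{o(1)}$ because $b$ is balanced. The Gaussian inequality bounds the variance by $m^{o(1)}$.
\end{proof}

Let $\varphi(x)$ be the input to the last hidden layer. It equals $\phi^{(K-1)}/\sqrt m$, or $s(x)$ if $K=1$.

\begin{lemma}\label{lem:gram}
At $\theta_0$, with probability $1-o(1)$, the Gram matrices of $(\nabla f_l)_{l<n}$ and of $(\varphi(0),\varphi'(0))$ have least eigenvalue at least $c$.
\end{lemma}

\begin{proof}
Write $\Gamma_0(x,x')=\cos(x-x')$ and $\Gamma_k(x,x')=\langle\phi^{(k)}(x)\odot\phi^{(k)}(x')\rangle$. The gradients of $V$ with respect to $W^{(K)}$ have inner products
\[
H(x,x')=\Gamma_{K-1}(x,x')\,\big\langle\sigma'(z^{(K)}(x))\odot\sigma'(z^{(K)}(x'))\big\rangle .
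\]
Given the earlier layers, the vectors $(\partial_x^lz_i^{(k)}(0))_{l<n}$ are independent over $i$ and centered Gaussian, with covariance $\partial_x^l\partial_{x'}^{l'}\Gamma_{k-1}(0,0)$. Apply the law of large numbers layer by layer. It shows that these derivatives of $\Gamma_k$ and of $H$ converge in probability to the corresponding derivatives of the infinite-width kernels.

By the Hermite expansions of $\sigma$ and $\sigma'$, each limiting kernel is a nonconstant power series in $\cos(x-x')$ with nonnegative coefficients. For $\Gamma_{K-1}$, this gives the claim about $\varphi$: the limiting Gram matrix is diagonal with positive entries.

For $H$, infinitely many coefficients are positive, because $\sigma'$ is not a polynomial. So the limit is $\sum_{j\in\mathbb Z}c_je^{\mathrm ij(x-x')}$, with all $c_j\ge0$ and infinitely many positive. The matrix of its derivatives has quadratic form $\sum_jc_j|\sum_ly_l(\mathrm ij)^l|^2$, which is positive for $y\ne0$. The other layers add a positive semidefinite matrix. Finally, $\|\nabla f_l-\partial_x^l\nabla V|_{x=0}\|\prec h$ by Lemma \ref{lem:deloc}.
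\end{proof}

The next lemma is the main step. Put $\rho=m^{-\eta/4}$ and $\ell=\rho\sqrt m$.

\begin{lemma}\label{lem:cage}
There is a random compact, convex, symmetric set $\cK$ that contains the unit ball and has the following properties.
\begin{enumerate}
\item[(i)] For every network vector $v$, we have $\|v\|_\infty\prec1$ and $\|\nabla v\|\prec1$, uniformly in $x$ and on $\theta_0+\cK$. Hence $\|\nabla f_l\|\prec1$ and $\|\nabla^2f_l\|\prec m^{-1/2}$ uniformly on $\theta_0+\cK$.
\item[(ii)] With probability $1-o(1)$, $\ell\,\nabla f_l(\theta)\in\cK$ for all $l<n$ and all $\theta\in\theta_0+\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider ordered rooted trees whose vertices are labeled by $\{0,\dots,n-1\}$. Let $|\tr|$ be the number of vertices of a tree $\tr$. If $\tr$ has root label $l$ and subtrees $\tr_1,\dots,\tr_j$, with $j\ge0$, define
\[
U_\tr=m^{j/2}\,\nabla^j(\nabla f_l)(\theta_0)[U_{\tr_1},\dots,U_{\tr_j}].
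\]
By \eqref{eq:closure}, $U_\tr$ is an average over parameters $x$ of a network field at $\theta_0$. So $\|U_\tr\|\prec1$. Fix an integer $N\ge2/\eta$, so that $\sqrt m\rho^N\le1$, and let
\[
\cC=\Big\{\sum_{|\tr|\le N}c_\tr U_\tr:\ |c_\tr|\le\sqrt m\,\rho^{|\tr|}\Big\},\qquad \cK=\cC+B(0,1).
\]
Uniformly over $\Delta\in\cC$, we have $\|\Delta\|\prec\rho\sqrt m$. Thus $\|W^{(k)}\|\le C\sqrt m$ on $\theta_0+\cK$.

\emph{Step 1.} We claim that, for every network vector $v$ and every $j\ge0$,
\begin{equation}\label{eq:ray}
\sup_{\Delta\in\cC,\ u\in[0,1],\ x}\ \|\partial_u^jv(\theta_0+u\Delta;x)\|_\infty\prec\rho^j .
\end{equation}
At $u=0$, this follows by expanding $\Delta$ and using \eqref{eq:closure} and Lemma \ref{lem:deloc}. For general $u$, use induction on the recipe. Operations (O1) and (O3) preserve \eqref{eq:ray} by the chain rule.

Suppose $v=Wv_1/\sqrt m$; the transposed case is the same. The Leibniz rule and the hypothesis on $v_1$ give the weaker bound $\|\partial_u^jv\|_\infty\le\|\partial_u^jv\|\prec\sqrt m\rho^j$, for every $j$ and uniformly in $u$. Expand $\partial_u^jv$ in $u$ around $0$, with $N$ terms. These terms are $\prec\rho^j$ by the case $u=0$. The remainder is $\prec\sqrt m\rho^{j+N}\le\rho^j$ by the weaker bound. This proves \eqref{eq:ray}.

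\emph{Step 2.} We prove (i), again by induction on the recipe. If the vectors that precede $v$ are $\prec1$ on $\theta_0+\cK$, then (F3) gives $\|\nabla v\|\prec1$ there. Every point of $\cK$ is within distance $1$ of $\cC$. So \eqref{eq:ray} with $j=0$ gives $\|v\|_\infty\prec1$ on $\theta_0+\cK$. It follows that every network field has $\|U\|\prec1$ and $\|\nabla U\|\prec m^{-1/2}$ there. Averaging over $x$ gives the bounds on $f_l$.

\emph{Step 3.} Let $\theta$ be within distance $1$ of $\theta_0+\Delta$, where $\Delta=\sum c_\tr U_\tr\in\cC$. By (i), replacing $\theta$ by $\theta_0+\Delta$ changes $\ell\nabla f_l$ by $\prec\ell/\sqrt m=\rho$. By \eqref{eq:ray}, $\|\partial_u^N\nabla f_l(\theta_0+u\Delta)\|\prec\rho^N$. Therefore, up to an error $\prec\rho$,
\[
\ell\nabla f_l(\theta)\approx\sum_{j<N}\frac\ell{j!}\nabla^j(\nabla f_l)(\theta_0)[\Delta,\dots,\Delta]
=\sum_{j<N}\ \sum_{\tr_1,\dots,\tr_j}\frac{\ell\,c_{\tr_1}\cdots c_{\tr_j}}{j!\,m^{j/2}}\,U_{(l;\tr_1,\dots,\tr_j)} .
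\]
Each tree $\tr$ occurs at most once in this sum, with a coefficient of size at most $\sqrt m\rho^{|\tr|}$. The trees with $|\tr|\le N$ add up to a point of $\cC$. There are boundedly many others, and together they contribute $\prec\sqrt m\rho^{N+1}\le\rho$. So $\ell\nabla f_l(\theta)$ is within distance $\prec\rho$ of $\cC$, uniformly in $\theta$. This proves (ii).
\end{proof}

Let $\Omega=(\theta_0+\cK)\cap B(\theta_0,m^{1/2-\eta})$, which is convex. On $\Omega$, part (i) gives $\|\nabla f_l(\theta)-\nabla f_l(\theta_0)\|\prec m^{-\eta}$, so the first bound of Lemma \ref{lem:gram} persists. Hence there is $\chi\prec m^{-1/2}$ such that, for all $\theta,\theta'\in\Omega$ and $y\in\R^n$, the vector $Y=\sum_ly_l\nabla f_l(\theta)$ satisfies
\begin{equation}\label{eq:geom}
\|Y\|\ge c\|y\|,\qquad \Big\|\sum_ly_l\nabla^2f_l(\theta')\Big\|\le\chi\|Y\|,\qquad Y\in\frac{C\|Y\|}\ell\,\cK .
\end{equation}
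Also $\|f(\theta)\|\prec1+\|\theta-\theta_0\|$ uniformly on $\Omega$, and $\frac12\cK+B(0,\frac12)\subset\cK$.

\begin{lemma}\label{lem:exact}
With probability $1-o(1)$, there is $\theta^\circ\in\Omega$ with $f(\theta^\circ)=0$ and $\|\theta^\circ-\theta_0\|\prec1$. Suppose further that $M$ is an integer with $m^\eta\le M=o(m)$ and $a\sqrt m=o(M)$. Then, with probability $1-o(1)$, there is $\theta_*$ with $V(\theta_*)=V^*$ and $\|\theta_*-\theta_0\|\prec\sqrt M/h$.
\end{lemma}

\begin{proof}
Solve $\dot\vartheta=-\nabla f(\vartheta)^\dagger f(\theta_0)$ from $\theta_0$ for unit time. The velocity lies in the span of the $\nabla f_l$ and has norm $\prec1$. By \eqref{eq:geom}, the path stays in the interior of $\Omega$. Let $\theta^\circ$ be its endpoint. Then $f(\theta^\circ)=0$, and so $V(\theta^\circ)=0$.

We now change some rows of $W^{(K)}$ in $\theta^\circ$. By Lemmas \ref{lem:gram} and \ref{lem:cage}(i), at $\theta^\circ$ the Gram matrix of $\varphi(0),\varphi'(0)$ is still bounded below. Moreover, $\|\varphi''\|$ and the preactivations $z_i^{(K)}$, together with their first two $x$-derivatives, are $\prec1$. Given bounded numbers $p,q$, add to row $i$ the vector in the span of $\varphi(0),\varphi'(0)$ that makes $z^{(K)}_i(0)=p$ and $\partial_xz^{(K)}_i(0)=q/h$. This vector is continuous in $p$ and has norm $\prec1/h$. By Taylor's theorem, the new preactivation satisfies
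\[
|z_i^{(K)}(jh)-(p+qj)|\prec h\qquad(0\le j<n).
\]

The vectors $(\sigma'(p+qj))_{j<n}$ span $\R^n$, by the argument of \cite{leshno}. Indeed, suppose $y$ is orthogonal to all of them. Differentiating $l$ times in $q$ at $q=0$ gives $\sigma^{(l+1)}(p)\sum_jy_jj^l=0$ for all $p$ and $l$, so $y=0$. Fix pairs $(p_i,q_i)$, $1\le i\le n$, that give a basis. Then
\[
\Psi(y)_j=\sum_{i=1}^n\big(\sigma(p_i+y_i+q_ij)-\sigma(p_i+q_ij)\big)
\]
defines a diffeomorphism between two fixed neighborhoods of $0$ in $\R^n$.

Choose in advance $nM$ neurons of each sign in the last layer. For each $i$, give $M$ positive neurons the parameters $(p_i+y_i,q_i)$ and $M$ negative neurons the parameters $(p_i,q_i)$.

Before this change, the signed sum of the activations of these neurons was $\prec\sqrt M$ at each state. At $\theta_0$ this holds because the activations are conditionally i.i.d.\ and the signs sum to zero. Passing to $\theta^\circ$ changes $\phi^{(K)}$ by $\prec1$ in norm, and hence changes the sum by $\prec\sqrt M$.

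The new output is therefore $\frac M{\sqrt m}(\Psi(y)+E(y))$, where $E$ is continuous and uniformly $o(1)$ for $\|y\|\le1$. By Brouwer's theorem, the map $y\mapsto\Psi^{-1}(\sqrt mV^*/M-E(y))$ has a fixed point near $0$. At this point the output equals $V^*$. We have changed $2nM$ rows, each by $\prec1/h$.
\end{proof}

The projected mean-path flow on $B(\theta_0,\omega)$ is
\begin{equation}\label{eq:flow}
\dot\vartheta=-\nabla L(\vartheta)-\lambda\,(\vartheta-\theta_0).
\end{equation}
Here $\lambda=\max\{0,-\langle\nabla L,\vartheta-\theta_0\rangle\}/\omega^2$ on the boundary sphere, and $\lambda=0$ inside. We use the following classical facts, valid for a smooth $L$ on a ball \cite{brezis}. The flow has a unique Lipschitz solution, and $\dot L=-\|\dot\vartheta\|^2$ almost everywhere. Projected gradient descent converges to it as the step-sizes tend to zero, uniformly over starting points and bounded time intervals. Note also that $\|\nabla L\|^2=\|\dot\vartheta\|^2+\lambda^2\omega^2$.

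The last lemma is a standard tracking estimate; compare \cite{borkar}.

\begin{lemma}\label{lem:track}
Fix $m$, $\theta_0$, $\omega$ and $T_0,\varrho>0$. There are $\bar\alpha>0$ and $C'$, depending on these, with the following property. On any block $I$ of consecutive steps with $\alpha_t\le\bar\alpha$ and $\sum_I\alpha_t\le2T_0$, projected TD stays within $\varrho$ of the flow started at the first iterate of the block, except with probability $C'(\sum_I\alpha_t^2)^2$.
\end{lemma}

\begin{proof}
Let $\tilde\theta_t$ be projected gradient descent from the same point, and put $d_t=\theta_t-\tilde\theta_t$. For small $\bar\alpha$, $\tilde\theta_t$ is within $\varrho/2$ of the flow. Nonexpansiveness of the projection gives
\[
\|d_{t+1}\|^2\le(1+C'\alpha_t)\|d_t\|^2+2\alpha_t\langle d_t,g(\theta_t,o_t)-\bar g(\theta_t)\rangle+C'\alpha_t^2 .
\]
The inner product vanishes at the first step. At the later steps, replace $d_t,\theta_t$ in it by $d_{t-1},\theta_{t-1}$. This costs $C'\sum_I\alpha_t^2$ in total. In our MDP, $o_t$ is independent of $o_0,\dots,o_{t-2}$ under both sampling models. So the even terms and the odd terms now form two martingales, with increments bounded by $C'\alpha_t$. By Burkholder's inequality, their maxima have fourth moments at most $C'(\sum_I\alpha_t^2)^2$. Gronwall's and Markov's inequalities finish the proof.
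\end{proof}

\subsection{Proof of Theorem \ref{thm:proj}(b)}

Set
\[
\beta=m^{-1/2+\eta/2},\qquad a=\min\{1,\ \omega^2m^{-1/2-\eta/4}\},\qquad M=\lceil a\,m^{1/2+\eta/16}\rceil .
\]
Take $n=\lceil8/\eta\rceil+1$, so that $h=\beta^{1/(n-1)}\ge m^{-\eta/16}$.

\emph{The ball contains an exact solution.} Lemma \ref{lem:exact} applies, and $M/h^2\le2\omega^2m^{-\eta/16}$. So $\theta_*\in B(\theta_0,\omega)$.

\emph{The error is large on $\Omega_\omega=(\theta_0+\cK)\cap B(\theta_0,\omega)$.} On this set $\|f\|\prec\omega$. Since $\beta\omega/a\le m^{-\eta/4}$, \eqref{eq:floor} gives
\begin{equation}\label{eq:large}
\N(V(\theta)-V^*)\ge(1-o(1))\N(V^*)\qquad\text{on }\Omega_\omega .
\end{equation}
Also $\N(V^*)=ca^2\ge c\min\{1,\omega^4/m^{1+\eta}\}$. It remains to show that the iterates stay in $\Omega_\omega$.

By \eqref{eq:newton}, $L$ is a convex quadratic function of $f$. Its gradient $y$ with respect to $f$ satisfies $\|y\|\ge c\beta\sqrt L$, and $\nabla L=\sum_ly_l\nabla f_l$. So \eqref{eq:geom} gives a constant $c_1>0$ such that, on $\Omega_\omega$,
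\begin{equation}\label{eq:L}
\|\nabla L\|\ge c_1\beta\sqrt L,\qquad \nabla^2L\succeq-\chi\|\nabla L\|\,I,\qquad \chi\omega\le\tfrac18 .
\end{equation}

\emph{The flow is short while it stays in $\Omega_\omega$.} Divide time into stages in which $L\in(\Lambda/4,\Lambda]$, with $\Lambda=4^{-i}L(\theta_0)$. Since $L(\theta_0)\prec1$, \eqref{eq:large} shows that there are $O(\log m)$ stages. Throughout a stage, $\|\nabla L\|\ge g_0:=c_1\beta\sqrt\Lambda/2$.

Until the speed first drops to $g_0/2$ or below, we have $\dot L\le-g_0\|\dot\vartheta\|/2$. This part of the stage has length at most $2\Lambda/g_0=C\sqrt\Lambda/\beta$.

Whenever the speed is at most $g_0/2$, we have $\lambda\omega\ge\frac{\sqrt3}2\|\nabla L\|$. The flow is then locally the smooth gradient flow on the sphere. Differentiate \eqref{eq:flow}, and use $\dot\vartheta\perp\vartheta-\theta_0$ and \eqref{eq:L}:
\[
\frac12\frac d{du}\|\dot\vartheta\|^2=-\dot\vartheta^T(\nabla^2L+\lambda I)\dot\vartheta\le-\frac{\|\nabla L\|}{2\omega}\|\dot\vartheta\|^2\le-\frac{g_0}{2\omega}\|\dot\vartheta\|^2 .
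\]
So the speed stays below $g_0/2$ and decays exponentially for the rest of the stage. This adds length at most $\omega$. Summing over the stages, the total length satisfies $\mathcal L\prec1/\beta$.

\emph{The flow never leaves $\Omega_\omega$.} Let $k(u,u')=\exp(-\int_{u'}^u\lambda)$. By \eqref{eq:flow},
\[
\vartheta(u)-\theta_0=-\int_0^uk(u,u')\nabla L(\vartheta(u'))\,du',\qquad
\int_0^uk\,\|\nabla L\|\le\int_0^uk\,(\|\dot\vartheta\|+\lambda\omega)\le\mathcal L+\omega .
\]
By the last part of \eqref{eq:geom} and the convexity of $\cK$, we get $\vartheta(u)-\theta_0\in C\ell^{-1}(\mathcal L+\omega)\cK$. The factor is $\prec m^{-\eta/4}$. So, up to its exit time from $\theta_0+\cK$, the flow lies in $\theta_0+\frac12\cK$. This set is in the interior of $\theta_0+\cK$, so there is no exit.

\emph{The limit is stable.} The flow has finite length, so it converges to an equilibrium $\theta_\infty$. By \eqref{eq:large} and \eqref{eq:L}, $\nabla L(\theta_\infty)\ne0$. Hence $\theta_\infty$ is on the sphere, and $\nabla L(\theta_\infty)=-\lambda_\infty(\theta_\infty-\theta_0)$ with $\lambda_\infty>0$.

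Every $\vartheta$ in the ball satisfies $\langle\theta_\infty-\theta_0,\vartheta-\theta_\infty\rangle\le-\frac12\|\vartheta-\theta_\infty\|^2$. Near $\theta_\infty$, \eqref{eq:L} gives $\nabla^2L\succeq-2\chi\omega\lambda_\infty I\succeq-\frac14\lambda_\infty I$. So there is $\varrho\in(0,1/4]$ such that, whenever $\|\vartheta-\theta_\infty\|\le\varrho$,
\[
\langle\dot\vartheta,\vartheta-\theta_\infty\rangle\le-\langle\nabla L(\vartheta),\vartheta-\theta_\infty\rangle\le-\tfrac14\lambda_\infty\|\vartheta-\theta_\infty\|^2 .
\]

\emph{The iterates follow the flow.} Choose $T_0$ so that the flow from $\theta_0$, or from any point within $\varrho$ of $\theta_\infty$, is within $\varrho/2$ of $\theta_\infty$ at all times after $T_0$. Cut the run into blocks with $\sum_I\alpha_t\in[T_0,2T_0]$; the last block may be shorter. Apply Lemma \ref{lem:track} with tolerance $\varrho/2$ to every block. The total failure probability is at most
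\[
C'\sum_I\Big(\sum_{t\in I}\alpha_t^2\Big)^2\le2C'T_0\,\bar\alpha\sum_t\alpha_t^2\le2C'T_0\,\bar\alpha .
\]
If no block fails, every block after the first starts within $\varrho$ of $\theta_\infty$. So all iterates are within $2\varrho\le\frac12$ of $\theta_0+\frac12\cK$, and hence lie in $\Omega_\omega$.

For each $m$ and each $\theta_0$ in our event, the failure probability tends to zero with $\bar\alpha$, uniformly over the allowed step-sizes. By dominated convergence, a deterministic $\bar\alpha$ makes its average over $\theta_0$ at most $1/m$. \qed

\subsection{Proof of Theorem \ref{thm:free}(c)}

Take $a=1$, $T=m^Q$ and $\beta=T^{-2}$. Fix $n$ so large that $h=\beta^{1/(n-1)}\ge m^{-\eta/16}$. Lemma \ref{lem:exact} with $M=\lceil m^{1/2+\eta/16}\rceil$ gives an exact solution within $m^{1/4+\eta}$ of $\theta_0$.

Let $L_0=\frac12\N(V(\theta))$. The unprojected mean-path flow is $\dot\vartheta=-\nabla L_0+\xi$, where $\xi=\beta\nabla f_{n-1}/(n2^n)$. On $\Omega$ we have $\|\xi\|\prec\beta$. Stop the flow at time $T$, or earlier if $\int\|\nabla L_0\|$ reaches $m^{1/8}$. By \eqref{eq:geom}, until then it stays in $(\theta_0+\frac12\cK)\cap B(\theta_0,2m^{1/8})$.

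Put $X=\|\vartheta-\theta^\circ\|$. Let $y$ be the gradient of $L_0$ with respect to $f$, so that $y^Tf=2L_0$. Expand $f(\theta^\circ)=0$ around $\vartheta$ and use \eqref{eq:geom}:
\[
\frac12\frac d{du}X^2\le-2L_0+\chi\|\nabla L_0\|X^2+X\|\xi\| .
\]
Both $\chi\int\|\nabla L_0\|$ and $\int\|\xi\|$ are $o(1)$. Gronwall's inequality gives $\sup X\prec1$, and then $\int L_0\prec1$.

Next, $\dot L_0\le-\frac12\|\nabla L_0\|^2+\frac12\|\xi\|^2$. Divide by $L_0+T^{-2}$ and integrate. Since $T^3\beta^2\le1$, we obtain $\int\|\nabla L_0\|^2/(L_0+T^{-2})\prec1$. By the Cauchy--Schwarz inequality, $\int\|\nabla L_0\|\prec1$. So the flow is not stopped before time $T$.

Apply Lemma \ref{lem:track} to a single block, with $\varrho=1/2$ and a ball of radius $m^{1/4}$, whose boundary is never reached. For small $\alpha$, the iterates stay in $\Omega$ up to time $T$ with probability $1-o(1)$. On $\Omega$ we have $\beta|f_{n-1}|=o(1)$, and \eqref{eq:floor} finishes the proof. \qed

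\section{Sharpness of the Radius Without Projection}

We prove Theorem \ref{thm:free}(b). Let $d=1$ and $S=\{h,2h\}$, where $h=c_2/\sqrt{\log m}$ and $c_2$ is chosen below. The next state is always uniform, so $A$ is symmetric. Let $v=(1,2)^T$. Choose $V^*$ with $\langle v,AV^*\rangle_D=0$ and $\|V^*\|_\infty=1/2$, and set $r=AV^*$.

\emph{TD never improves on zero.} Let $F(\theta)$ be the output, at input $1$, of the network with $\sigma$ replaced by the identity. Let $\varphi$ be the input to its last hidden layer. With probability $1-o(1)$, the following hold at $\theta_0$: $\|W^{(k)}\|\le3\sqrt m$, $\|\varphi\|\in[\frac12,2]$, $|F|\le\sqrt{\log m}$, and all preactivations are at most $C\sqrt{\log m}$ in absolute value.

The preactivations are $C$-Lipschitz in $\theta$ on $B(\theta_0,\sqrt m)$, and $\|\nabla_{W^{(K)}}F\|=\|\varphi\|$. So on $\mathcal B=B(\theta_0,C_2\sqrt{\log m})$, and for large $m$, we have $c\le\|\nabla F\|\le C$, with constants that do not depend on $C_2$. If $c_2$ is small in terms of $C_2$, all preactivations at the inputs $h$ and $2h$ stay in the interval where $\sigma$ is the identity. Therefore, on $\mathcal B$,
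\[
V(\theta)=hF(\theta)v,\qquad \N(V(\theta)-V^*)=\N(V(\theta))+\N(V^*),\qquad \bar g=-h^2\N(v)F\nabla F .
\]
For small $\alpha$, the path of Lemma \ref{lem:path} satisfies $\sup_t\|Z_t\|+\int\|\xi\|\le1$ with probability $1-o(1)$. While it stays in $\mathcal B$,
\[
\frac d{du}|F(\vartheta)|\le-c\|\bar g(\vartheta)\|+C\|\xi\| .
\]
So its length is at most $C\sqrt{\log m}$. For large $C_2$, neither the path nor the iterates leave $\mathcal B$. Hence $\N(V(\theta_t)-V^*)\ge\N(V^*)$ for all $t$.

\emph{A well-conditioned solution is nearby.} Put $p_1=0$ and choose $p_2$ with $\sigma'(p_2)\ne\sigma'(2p_2)$. Such a point exists, since otherwise $\sigma'$ would equal $\sigma'(0)$ everywhere. The vectors $(j\sigma'(jp_i))_{j=1,2}$, $i=1,2$, are then linearly independent. So
\[
\Psi(y)_j=\sum_{i=1}^2\big(\sigma(j(p_i+y_i))-\sigma(jp_i)\big)
\]
defines a $C^1$ diffeomorphism between neighborhoods of $0$ in $\R^2$.

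Let $M=\lceil C_3\kappa^2m\log m\rceil$. In the stated range of $\kappa$, we have $\sqrt m=o(M)$ and $M\le m/6$. For each $i$, change the rows of $M$ positive neurons of the last layer so that their preactivations at the two states are $(p_i+y_i)v$. Change the rows of $M$ negative neurons so that theirs are $p_iv$. Each row moves along $\varphi$ by at most $C/h$.

The unchanged neurons contribute $hv$ times a conditionally Gaussian variable of variance at most $4$. This is $O(1)$ with probability $1-o(1)$, and does not depend on $y$. The changed neurons contribute $M\Psi(y)/\sqrt m$. So some $y=o(1)$ gives a point $\theta_*$ with $V(\theta_*)=V^*$, and
\[
\|\theta_*-\theta_0\|\le C\sqrt M/h\le C\kappa\sqrt m\log m .
\]
For a changed positive neuron of group $i$, the gradient of $V(jh,\theta_*)$ with respect to its row is $jh\,\sigma'(j(p_i+y_i))\varphi/\sqrt m$. By the linear independence above, $\kappa(\theta_*)\ge ch\sqrt{M/m}$. This is at least $\kappa$ when $C_3$ is large enough. \qed

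\end{document}
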